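# Estimation of Hilbertian varying coefficient models from finitely many smooth trajectories

Claude

*Autonomous unpublished manuscript*

When predictors are recorded densely along a few smooth trajectories, the design lies on a union of curves and no pair of predictors has a joint density. The usual theory of additive and varying coefficient regression then does not guarantee that the components can be separated. We show that finitely many random trajectories are enough. They may be independent copies, or consecutive stretches of a stationary ergodic series. Our main assumption is that each predictor in a nonlinear part, other than time, has twice continuously differentiable paths and contains an independent Matérn component. This component may have any positive amplitude and arbitrarily high finite smoothness.

If the linear parts are nondegenerate, then almost surely, from some finite number of trajectories on, the mean square along the curves is at least $1-\epsilon$ times the population mean square. This holds simultaneously for all square integrable component maps with values in any separable Hilbert space. Suppose also that the components are twice continuously differentiable and identified in the population up to affine terms, and that the errors are uncorrelated with bounded variances. Then local linear smooth backfitting converges geometrically and attains the univariate rate, with the number of trajectories held fixed. The proof rests on a strong law of large numbers in operator norm for noncompact composition operators. It also gives a random construction of continuous monotone expanders.

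**Keywords and phrases:** Hilbertian response, Varying coefficient model, Concurvity, Smooth backfitting, Noncompact operator, Monotone expander.

## 1. INTRODUCTION

Structured regression models escape the curse of dimensionality because their components can be estimated as if there were one predictor. Stone (1985) proved this for additive models, and Mammen et al. (1999) introduced smooth backfitting to achieve it by kernel smoothing. Lee et al. (2012) developed the method for varying coefficient models in which a predictor may enter both linear and nonlinear parts. Jeon and Park (2020) treated additive models with responses in a Hilbert space, and Lee et al. (2022) combined the two extensions.

All of this theory depends on one inequality: a sum of components cannot be small unless the suitably normalized components are small. In Lee et al. (2022) it appears as Proposition 1 and as statement (3.10). It is usually derived from a lower bound on the joint density, or from square integrability of the bivariate densities, which makes conditional expectations compact (Breiman and Friedman, 1985; Bickel et al., 1993). Wahl (2014) obtained risk bounds that take such an inequality as a hypothesis. Its failure is known as concurvity (Buja et al., 1989).

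For predictors that vary smoothly in time, neither derivation is available. Consider electricity demand as a function of temperature, cloudiness and a weekend indicator, the application in Lee et al. (2022). Suppose that these are recorded more and more frequently over a fixed period, or at a fixed number of sites. The design points then fill out a few curves. On a short piece of a curve, any function of one predictor is also a function of another. Dependence of this kind is a recognized concern in time series regression (Ramsay et al., 2003). The theory for longitudinal data avoids it by letting the number of trajectories tend to infinity (Carroll et al., 2009; Zhang et al., 2013). Matrix concentration inequalities (Tropp, 2012) do not remove that requirement, because they need a number of trajectories that grows with the logarithm of the dimension of the fitted space.

In this paper we prove that the inequality holds on finitely many random trajectories, over the whole infinite-dimensional model space. We assume nondegenerate linear parts and a Gaussian component of finite smoothness in the predictors, as specified in (B1)–(B3) below. Some assumption on the paths is necessary: Section 4.1 gives a process with a regular population density for which no finite number of trajectories suffices. Under population identifiability and standard conditions on the components and errors, we deduce geometric convergence of smooth backfitting and the mean squared error rate $n^{-4/5}$. The estimator pools the observations and does not use the trajectories. To our knowledge these results are new even for a real-valued additive model with two predictors.

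The closest earlier results come from outside statistics. Bourgain and Yehudayoff (2013) constructed a finite family of Möbius maps that expands the subsets of an interval, called a continuous monotone expander. Boutonnet et al. (2017) extended the underlying spectral gap to dense subgroups with algebraic entries. The graphs of such maps are curves along which two additive components can be separated. These results use the arithmetic of the maps and do not apply to sample paths. Monotone expanders have also resisted the usual probabilistic constructions; see Dvir and Wigderson (2010).

We borrow from Bourgain and Yehudayoff (2013) the plan of proving a gap on each high frequency band. That independent random weights on a locally sparse graph give a matrix of small norm is an idea of Bilu and Linial (2006) and Mohanty et al. (2020). We also use the trace method (Füredi and Komlós, 1981) and edge identifications in the manner of Stallings (1983). The new observation is that a process of finite smoothness supplies both the independent weights and the local sparsity, at every scale.

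Section 2 presents the model and the estimator, and Section 3 the main results. Section 4 contains two examples, and Section 5 discusses limitations. The proofs are in Appendices A and B.

## 2. METHODOLOGY

### 2.1 Some terminologies

Let $\mathbb H$ be a separable Hilbert space. We use ordinary notation for its vector operations, and integrals of Hilbertian maps are Bochner integrals. For a measure $P$ we write $\|\mu\|_P^2=\int\|\mu\|_{\mathbb H}^2\,dP$. For a real function $u$ on $[0,1]$, $\mathrm{TV}(u)$ is its total variation, and $\|u\|_{C^2}$ is the largest of the supremum norms of $u,u',u''$. The letters $c$ and $C$ denote positive constants that may change from line to line.

### 2.2 The model

There are $d$ predictors, of which the first $d_0\ge2$ enter nonlinear parts. For $j\le d_0$, let $I_j$ be a nonempty subset of $\{1,\dots,d\}\setminus\{j\}$, and put $\mathbf z_j=(x_k:k\in I_j)$. Let $\mathcal G$ be the Hilbert space of tuples $\mathbf g=(\mathbf g_j:j\le d_0)$ with $\mathbf g_j\in L^2([0,1];\mathbb H^{|I_j|})$. Define

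$$\mu_{\mathbf g}(\mathbf x)=\sum_{j=1}^{d_0}\mathbf z_j^\top\mathbf g_j(x_j),\qquad \mathbf x\in\mathcal X=[0,1]^{d_0}\times\mathbb R^{d-d_0}.\tag{2.1}$$

The regression map on $\mathcal X$ is $\mu_{\mathbf f}$ for some $\mathbf f\in\mathcal G$. This is the model of Lee et al. (2022). It allows discrete predictors and predictors in both roles. A constant predictor gives the additive model.

The predictors move along trajectories $\mathbf X^i(t)$, $0\le t\le1$, $i=1,2,\dots$, which may leave $\mathcal X$. We make the following assumptions.

**(B1)** For $j\le d_0$ we have $X_j^i=U_j^i+\tau W_j^i$ with $\tau>0$, except that the first predictor may instead be time, $X_1^i(t)=t$. Each $W_j^i$ is the restriction of a centered stationary Gaussian process with spectral density $(1+\omega^2)^{-\nu}$, for an integer $\nu\ge3$. The families $(W_j^i)_{i\ge1}$ for different $j$ are independent. Within a family, either the members are independent, or $W_j^i(t)=W_j(i+t)$ for one process $W_j$.

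**(B2)** The sequence $(U_1^i,\dots,U_{d_0}^i,X_{d_0+1}^i,\dots,X_d^i)_{i\ge1}$ is stationary, ergodic and independent of the $W$'s. The $U_j^i$ have $C^2$ paths. The paths of $X_k^i$, $k>d_0$, are right-continuous, have finite variation and are bounded by a nonrandom constant.

The Matérn processes $W_j^i$ have $\nu-1$ continuous derivatives. They form a mixing sequence in $i$, so $(\mathbf X^i)$ is stationary and ergodic. The $U_j^i$ may be non-Gaussian and may depend on each other arbitrarily. A stationary Gaussian vector process with $C^2$ paths has the form in (B1) whenever the smallest eigenvalue of its spectral density is at least $c(1+|\omega|)^{-C}$.

The design generated by $r$ trajectories and its population version are the measures on $\mathcal X$ given by

$$P_r(B)=r^{-1}\sum_{i=1}^r\mathrm{Leb}\{t:\mathbf X^i(t)\in B\},\qquad P=\mathrm E P_1 .$$

Almost surely the derivatives of $X_j^i$, $j\le d_0$, vanish only on null sets. Hence the corresponding univariate marginals of $P_r$ are absolutely continuous, and $\mu_{\mathbf g}$ is defined $P_r$-a.e. The bivariate marginals are singular.

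Let $\mathcal N=\{\mathbf g\in\mathcal G:\|\mu_{\mathbf g}\|_P=0\}$. The next two conditions involve only the population.

**(B3)** There is $c>0$ such that $\|\mathbf z_j^\top\mathbf g_j(x_j)\|_P\ge c\|\mathbf g_j\|$ for all $j$ and $\mathbf g_j$.

**(B4)** The components of every $\mathbf g\in\mathcal N$ are affine.

Condition (B3) is the eigenvalue condition (A1) of Lee et al. (2022). Condition (B4) says that the model is identified up to affine terms, as it is in that paper. The following fact is classical.

**Proposition 1.** *Under (B1)–(B3) there is $\lambda>0$, not depending on $\mathbb H$, such that $\|\mu_{\mathbf g}\|_P^2\ge\lambda\,\mathrm{dist}(\mathbf g,\mathcal N)^2$ on $\mathcal G$. For $\mathbb H=\mathbb R$ the space $\mathcal N$ is finite-dimensional.*

### 2.3 Estimation of the model

Each of the first $r$ trajectories is observed at the times $(l-1/2)/N$, $1\le l\le N$. Put $n=rN$. Let $\iota$ index the observations whose predictor value $\mathbf X_\iota$ lies in $\mathcal X$, and write $\mathbf Y_\iota=\mu_{\mathbf f}(\mathbf X_\iota)+\boldsymbol\varepsilon_\iota$.

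Let $K$ be a symmetric Lipschitz probability density supported on $[-1,1]$. For $0<h\le1/2$ and $x,u\in[0,1]$, set

$$K_h(x,u)=\frac{K((x-u)/h)}{\int_0^1K((w-u)/h)\,dw}.$$

We use the local linear form of smooth backfitting (Mammen et al., 1999), since the usual bias analysis of the local constant form needs a differentiable design density. For $\mathbf a=(\mathbf a^0,\mathbf a^1)\in\mathcal G^2$, write $\mathbf a_j=(\mathbf a_j^0,\mathbf a_j^1)$ and define

$$\mathbf R_{\iota j}(x)=\begin{pmatrix}\mathbf Z_{\iota j}\\ \mathbf Z_{\iota j}(X_{\iota j}-x)/h\end{pmatrix},\qquad (S\mathbf a)(\iota,\mathbf x)=\sum_j\mathbf R_{\iota j}(x_j)^\top\mathbf a_j(x_j),$$

$$\|F\|_n^2=n^{-1}\sum_\iota\int_{[0,1]^{d_0}}\|F(\iota,\mathbf x)\|_{\mathbb H}^2\prod_jK_h(x_j,X_{\iota j})\,d\mathbf x .$$

Let $\hat{\mathbf a}$ minimize $\|\mathbf Y-S\mathbf a\|_n$. The estimator of $\mathbf f$ is $\hat{\mathbf f}=\hat{\mathbf a}^0$. Under (B4) we put $\mathcal N_h=\{(\mathbf v,h\mathbf v'):\mathbf v\in\mathcal N\}$.

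### 2.4 Backfitting algorithm

Start from $\hat{\mathbf a}^{[0]}=\mathbf 0$. One cycle minimizes the criterion over $\mathbf a_1,\dots,\mathbf a_{d_0}$ in turn. The update of $\mathbf a_j$ solves

$$\hat{\mathbf M}_{jj}(x)\mathbf a_j(x)=n^{-1}\sum_\iota\mathbf R_{\iota j}(x)K_h(x,X_{\iota j})\mathbf Y_\iota-\sum_{k\ne j}\int_0^1\hat{\mathbf M}_{jk}(x,y)\mathbf a_k(y)\,dy,$$

where

$$\begin{aligned}\hat{\mathbf M}_{jj}(x)&=n^{-1}\sum_\iota\mathbf R_{\iota j}(x)\mathbf R_{\iota j}(x)^\top K_h(x,X_{\iota j}),\\ \hat{\mathbf M}_{jk}(x,y)&=n^{-1}\sum_\iota\mathbf R_{\iota j}(x)\mathbf R_{\iota k}(y)^\top K_h(x,X_{\iota j})K_h(y,X_{\iota k}).\end{aligned}$$

We denote the result of $m$ cycles by $\hat{\mathbf a}^{[m]}$.

## 3. THEORY

### 3.1 Norm inequality on model space

**Theorem 1.** *Assume (B1)–(B3) and let $0<\epsilon<1$. There is an almost surely finite random integer $r_0$, not depending on $\mathbb H$, such that for all $r\ge r_0$*

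$$\|\mu_{\mathbf g}\|_{P_r}^2\ \ge\ (1-\epsilon)\|\mu_{\mathbf g}\|_P^2\ \ge\ (1-\epsilon)\lambda\,\mathrm{dist}(\mathbf g,\mathcal N)^2\qquad\text{for all }\mathbf g\in\mathcal G .\tag{3.1}$$

*If the trajectories are independent, then $\Pr(r_0>r)\le Ce^{-cr}$, with constants depending on $\epsilon$, the model and the law of the trajectories.*

No smoothness is required of $\mathbf g$, and $\mathbf g$ may be chosen after the trajectories are seen. Thus the values of the regression map on finitely many curves determine its components stably, up to the ambiguity already present in the population. The inequality is one-sided because the marginal densities of $P_r$ can be unbounded at turning points.

### 3.2 Existence of estimator and convergence of algorithm

From now on $r_0$ is the integer constructed in the proof of Theorem 1 for $\epsilon=1/2$. Let $\mathscr M_j$ consist of the maps in $L^2(P_r;\mathbb H)$ of the form $\mathbf z_j^\top\mathbf g_j(x_j)$ with $\mathbf g_j$ measurable.

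**Theorem 2.** *Assume (B1)–(B3). Almost surely, the following statements hold for every $r\ge r_0$.*

*(i) The spaces $\mathscr M_j$ and their sum are closed. Every $\mu$ in the sum can be written as $\sum_j\mu_j$ with $\mu_j\in\mathscr M_j$ and $\sum_j\|\mu_j\|_{P_r}\le C_r\|\mu\|_{P_r}$.*

*(ii) Assume also (B4). Whenever $Nh^2\ge C_0$, the minimizer $\hat{\mathbf a}$ exists and is unique modulo $\mathcal N_h$, the updates are well defined, and*

$$\mathrm{dist}(\hat{\mathbf a}^{[m]}-\hat{\mathbf a},\mathcal N_h)\le C\gamma_r^m\Big(n^{-1}\sum_\iota\|\mathbf Y_\iota\|_{\mathbb H}^2\Big)^{1/2}.$$

*Here $C_0$ and $C$ are nonrandom. The numbers $C_r<\infty$ and $\gamma_r<1$ depend on the trajectories, but not on $N$, $h$ or $\mathbb H$.*

Part (i) is statement (3.10) of Lee et al. (2022) for a design supported on curves.

### 3.3 Rate of convergence of backfitting estimators

**(B5)** The maps $\mathbf f_j$ are twice continuously differentiable. Conditionally on the trajectories, the errors are centered, $\mathrm E\|\boldsymbol\varepsilon_\iota\|_{\mathbb H}^2\le\sigma_0^2$, and $\mathrm E\langle\boldsymbol\varepsilon_\iota,\boldsymbol\varepsilon_{\iota'}\rangle_{\mathbb H}=0$ for $\iota\ne\iota'$.

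**Theorem 3.** *Assume (B1)–(B5). Almost surely, for all $r\ge r_0$ and $Nh^2\ge C_0$,*

$$\mathrm E\big[\mathrm{dist}(\hat{\mathbf f}-\mathbf f,\mathcal N)^2\mid\mathbf X^1,\mathbf X^2,\dots\big]\le C\Big(h^4\max_j\|\mathbf f_j''\|_\infty^2+\frac{\sigma_0^2}{nh}\Big).$$

*The constant $C$ is nonrandom and does not depend on $r$, $N$, $h$, $\mathbf f$ or $\mathbb H$. In particular, for fixed $r\ge r_0$, $N\to\infty$ and $h\asymp n^{-1/5}$, the right side is $O(n^{-4/5})$.*

The same bound holds for the integrated squared errors of the individual components, after any bounded linear normalization that annihilates $\mathcal N$. The error is measured on all of $[0,1]$, including the boundary.

## 4. TWO EXAMPLES

In both examples the model is $g_1(x_1)+g_2(x_2)$ with $\mathbb H=\mathbb R$, and $X_1^i(t)=t$.

### 4.1 Trajectories without local randomness

Let $X_2^i(t)=t+\theta_i$ with independent standard normal $\theta_i$. The density of $P$ is smooth and positive on the square. Take $g_1(x)=-g_2(x)=\cos(2\pi kx)$ for an integer $k\ge1$. Then $\|\mu_{\mathbf g}\|_P\ge c$, whereas

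$$\|\mu_{\mathbf g}\|_{P_r}\le\max_{i\le r}|e^{2\pi\sqrt{-1}\,k\theta_i}-1|.$$

By Dirichlet's approximation theorem the right side is arbitrarily small for suitable $k$. So (3.1) fails for every $r$ and every $\epsilon<1$. Regularity of the population density cannot replace (B1).

### 4.2 Random monotone expanders

Let $X_2^i=W_2^i$. For a measurable $A\subset[0,1]$ with $\mathrm{Leb}(A)\le1/2$, take $g_1=-g_2=1_A$. Then $\|\mu_{\mathbf g}\|_P^2\ge c\,\mathrm{Leb}(A)$.

The proof of Theorem 1 uses only finitely many monotone arcs of each path, with slopes bounded away from zero and infinity; see (A.2). Fix $r\ge r_0$. Let $\Phi$ consist of these arcs and their inverses, regarded as maps between subintervals of $[0,1]$. By (A.2), the times on these arcs at which exactly one of $t$ and $W_2^i(t)$ lies in $A$ have total length at least $c\,\mathrm{Leb}(A)$. Hence

$$\mathrm{Leb}\Big(A\cup\bigcup_{\phi\in\Phi}\phi(A)\Big)\ge(1+c)\,\mathrm{Leb}(A)$$

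for all such $A$. Thus finitely many Matérn paths almost surely contain a continuous monotone expander.

## 5. A CONCLUDING REMARK

Our proof shows that $r_0$ is finite but does not give a value of practical size. Theorem 3 also needs errors that average out within a trajectory, so it does not cover a trajectory-specific random effect. Theorems 1 and 2 make no assumption on the errors. Finally, we use finite smoothness to find independent randomness at every scale. We do not know for which processes with analytic paths (3.1) holds.

## APPENDIX A. PROOF OF THEOREMS

An inequality between quadratic forms with real coefficients passes from $\mathbb R$ to $\mathbb H$ by summing over an orthonormal basis. We therefore take $\mathbb H=\mathbb R$ in Section A.1 and Appendix B. Constants denoted $c$ or $C$ never depend on $r$.

### A.1 Proofs of Proposition 1 and Theorem 1

Put $Q(\mathbf g)=\|\mu_{\mathbf g}\|_P^2$. Under $P$, the vectors $\mathbf z_j$ are bounded, and $x_1,\dots,x_{d_0}$ have bounded univariate and bivariate densities. The operator representing $Q$ therefore has Hilbert–Schmidt off-diagonal blocks. Its diagonal part is positive and invertible by (B3). So it has closed range and a finite-dimensional kernel, which proves Proposition 1.

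For a trajectory, let $L(\mathbf X)$ be the largest of $\|X_j\|_{C^2}$, $j\le d_0$, and $\mathrm{TV}(X_k)$, $k>d_0$. Put $\vartheta(u)=\min\{1,(2-u)_+\}$. For an integer $V\ge2$ define

$$\chi^i(t)=\vartheta\big(L(\mathbf X^i)/V\big)\prod_{j\le d_0}\big\{1-\vartheta\big(V|(X_j^i)'(t)|\big)\big\}\,1\{X_j^i(t)\in[0,1]\},\tag{A.1}$$

$$Q_r^V(\mathbf g)=r^{-1}\sum_{i\le r}\int_0^1\chi^i(t)\,|\mu_{\mathbf g}(\mathbf X^i(t))|^2dt,\qquad Q^V=\mathrm EQ_1^V .$$

Divide $[0,1]$ into $8V^2$ equal intervals $T$. If $\chi^i$ is not identically zero on $T$, then $3/(4V)\le|(X_j^i)'|\le2V$ throughout $T$ for every $j\le d_0$. In particular these paths are monotone on $T$, and $\mathrm{TV}(\chi^i)\le C$ with $C$ depending on $V$. Theorem 1 follows from two lemmas.

**Lemma A.1.** *As $V\to\infty$, $\sup_{\|\mathbf g\|\le1}\{Q(\mathbf g)-Q^V(\mathbf g)\}\to0$.*

**Lemma A.2.** *For each $V$, $\sup_{\|\mathbf g\|\le1}|Q_r^V(\mathbf g)-Q^V(\mathbf g)|\to0$ almost surely as $r\to\infty$.*

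Indeed, the lemmas and Proposition 1 give a nonrandom $V$ and an almost surely finite $r_0$ such that

$$Q_r^V(\mathbf g)\ge(1-\epsilon)Q(\mathbf g),\qquad r\ge r_0,\tag{A.2}$$

for all $\mathbf g\perp\mathcal N$. For $\mathbf v$ in a finite basis of $\mathcal N$ we have $\mathrm E\|\mu_{\mathbf v}\|_{P_r}^2=0$. Hence, almost surely, adding an element of $\mathcal N$ changes neither side, and (A.2) holds on all of $\mathcal G$. Since $\|\mu_{\mathbf g}\|_{P_r}^2\ge Q_r^V(\mathbf g)$, we obtain (3.1).

For independent trajectories, choose $V$ and $r_1$ so that $Q_{r_1}^V\ge(1-\epsilon/4)Q$ with probability at least $1-\epsilon/4$. Split the trajectories into blocks of size $r_1$. By Hoeffding's inequality, at least a fraction $1-\epsilon/2$ of the first $\lfloor r/r_1\rfloor$ blocks satisfy this bound, except with probability $Ce^{-cr}$. Discarding the other blocks gives the inequality in (A.2) for large $r$. Summing the exceptional probabilities gives the tail bound for $r_0$. □

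*Proof of Lemma A.1.* It suffices to show that, for each $j\le d_0$, the $x_j$-marginal density of the part of $P$ removed by $\chi$ tends to zero uniformly. A point of $\mathcal X$ reached at time $t$ loses weight only if $L(\mathbf X)>V$ or $\min_{k\le d_0}|X_k'(t)|<2/V$. The second event has probability at most $C/V$, with $C$ free of $V$ and $t$. This settles the case $X_j(t)=t$.

Otherwise let $\varrho$ be the correlation function of $W_j$. Condition on $W_j-\varrho(\cdot-t)W_j(t)$, on the other $W$'s and on the processes in (B2). The conditional density of $X_j(t)$ is bounded. Setting $X_j(t)=x\in[0,1]$ replaces $X_j$ by $X_j+\varrho(\cdot-t)\{x-X_j(t)\}$. This leaves the derivatives at $t$ unchanged, since $\varrho'(0)=0$, and the new value of $L$ is at most $C\{1+L(\mathbf X)\}$. The density in question is thus at most

$$C\Pr\big(C\{1+L(\mathbf X)\}>V\big)+C/V,$$

which tends to zero. □

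*Proof of Lemma A.2.* Expand the square and split the time integral over the intervals $T$. This gives finitely many averages of bilinear forms on $L^2[0,1]$, namely

$$(f,g)\mapsto\int_T\chi^iX_\alpha^iX_{\alpha'}^i\,f(X_j^i)\,g(X_k^i)\,dt,\qquad\alpha\in I_j,\ \alpha'\in I_k.\tag{A.3}$$

We show that each average converges in norm to its mean.

If $j=k$, a change of variables turns (A.3) into $\int\rho_ifg$, where $\rho_i$ has supremum and variation at most $C$. Write $\rho_i$ as a difference of bounded monotone functions. The ergodic theorem and the Glivenko–Cantelli argument give uniform convergence of $r^{-1}\sum_{i\le r}\rho_i$.

If $j\ne k$, write (A.3) as $\langle f,A_ig\rangle$ and put $\Sigma_r=\sum_{i\le r}A_i$. Let $\Pi_p$ be the projection onto functions that are constant on the dyadic intervals of length $2^{-p}$. Set

$$b_{r,p}=\|\Sigma_r-\Pi_p\Sigma_r\Pi_p\|.$$

We have $b_{r,p}\le Cr$. Theorem B.1 below shows that $\limsup_pb_{r,p}\le Cr^{5/6}\log(2r)$ almost surely. Given $\delta>0$, Fatou's lemma therefore lets us choose $r_1$, and then $p$, with $\mathrm Eb_{r_1,p}\le\delta r_1$.

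The process $b_{r,p}$ is subadditive in $r$. The ergodic theorem of Kingman (1968) gives $b_{r,p}/r\to\inf_s\mathrm Eb_{s,p}/s\le\delta$ almost surely. The mean operator $A$ satisfies $\|A-\Pi_pA\Pi_p\|\le\delta$ by Jensen's inequality. Finally, $\Pi_p(r^{-1}\Sigma_r-A)\Pi_p\to0$ by the ergodic theorem in finite dimensions. Hence $\limsup_r\|r^{-1}\Sigma_r-A\|\le2\delta$ almost surely. □

### A.2 Proof of Theorem 2

Fix $V$ and $r_0$ as in (A.2) with $\epsilon=1/2$.

*Part (i).* Apply (3.1) and (B3) to tuples with one nonzero block, truncating $\mathbf g_j$ if necessary. This gives $\|\mathbf g_j\|\le C\|\mathbf z_j^\top\mathbf g_j\|_{P_r}$ for every measurable $\mathbf g_j$. So elements of $\mathscr M_j$ have square integrable components, and $\mathscr M_j$ is closed.

Almost surely no two of $(X_1^i)',\dots,(X_{d_0}^i)'$ vanish at the same time. To see this, work on the event $L(\mathbf X^i)\le b$. A common zero forces two derivatives to be at most $b/m$ in modulus at some multiple of $1/m$. Their joint density is bounded, unless one of them is the constant one. So the probability is at most $Cm(b/m)^2$, which tends to zero as $m\to\infty$.

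By compactness there is a random $\delta>0$ for which the sets

$$E_j=\{(i,t):i\le r,\ |(X_j^i)'(t)|<\delta\}$$

are pairwise disjoint. The complement of $E_j$ is covered by finitely many intervals on which $|(X_j^i)'|\ge\delta/2$.

Write $\mu=\mu_{\mathbf g}$ with $\mathbf g\perp\mathcal N$, and put $\mu_j=\mathbf z_j^\top\mathbf g_j$. We regard these as functions of $(i,t)$. A change of variables gives $\|\mu_j1_{E_j^c}\|_{P_r}\le C_r\|\mathbf g_j\|$. On $E_j$ we use $\mu_j=\mu-\sum_{k\ne j}\mu_k$ and $E_j\subset E_k^c$. Therefore

$$\|\mu_j\|_{P_r}\le\|\mu\|_{P_r}+C_r\sum_k\|\mathbf g_k\|.\tag{A.4}$$

By (3.1), $\|\mathbf g\|\le C\|\mu\|_{P_r}$. This proves the decomposition bound, which implies that the sum is closed.

*Part (ii).* We first transfer (A.2) to the sample.

**Lemma A.3.** *Under (B1)–(B4) there is a nonrandom $C_0$ such that almost surely, for $r\ge r_0$ and $Nh^2\ge C_0$, the operator $S$ vanishes on $\mathcal N_h$ and*

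$$\|S\mathbf a\|_n\ge c\,\mathrm{dist}(\mathbf a,\mathcal N_h).$$

*If only one block $\mathbf a_j$ is nonzero, then $\|S\mathbf a\|_n\ge c\|\mathbf a\|$.*

*Proof.* An element $\mathbf v\in\mathcal N$ is affine, so $S(\mathbf v,h\mathbf v')=\mu_{\mathbf v}(\mathbf X_\iota)$. The map $\mu_{\mathbf v}(\mathbf X^i(t))$ vanishes at almost every time spent in $\mathcal X$. By right-continuity it vanishes at every $t<1$ at which the trajectory is interior to $\mathcal X$. Almost surely no rational time in $(0,1)$ is mapped to the boundary. This proves the first claim.

Put

$$\mathbf l_j(x,u)=\mathbf a_j^0(x)+\mathbf a_j^1(x)(u-x)/h,\qquad\bar{\mathbf g}_j(u)=\int_0^1K_h(x,u)\mathbf l_j(x,u)\,dx .$$

An observation at $\mathbf u\in\mathcal X$, with linear parts $\mathbf z_j$, contributes $F(\mathbf u)/n$ to $\|S\mathbf a\|_n^2$, where

$$F(\mathbf u)=\|\mu_{\bar{\mathbf g}}(\mathbf u)\|_{\mathbb H}^2+\sum_j\int_0^1K_h(x,u_j)\big\|\mathbf z_j^\top\{\mathbf l_j(x,u_j)-\bar{\mathbf g}_j(u_j)\}\big\|_{\mathbb H}^2dx.$$

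Let $\mathbf v$ be the projection of $\bar{\mathbf g}$ onto $\mathcal N$. Apply (A.2) and Proposition 1 to the first term. Apply (A.2) and (B3), for each $j$ and $x$, to the others. Since $\int_0^1K_h(x,u)\,dx=1$, we get

$$r^{-1}\sum_{i\le r}\int_0^1\chi^iF(\mathbf X^i)\,dt\ \ge\ c\sum_j\iint K_h(x,u)\|\mathbf l_j(x,u)-\mathbf v_j(u)\|^2dx\,du\ \ge\ c\|\mathbf a-(\mathbf v,h\mathbf v')\|^2.$$

The last step holds because the matrix of moments of $(1,(u-x)/h)$ under $K_h(x,u)\,du$ is positive definite, uniformly in $x$ and $h$. If only one block is nonzero, (B3) allows us to take $\mathbf v=\mathbf 0$.

The map $\bar{\mathbf g}_j$ has supremum at most $Ch^{-1/2}\|\mathbf a\|$ and Lipschitz constant at most $Ch^{-3/2}\|\mathbf a\|$. It follows that $F$ has supremum and Lipschitz constant at most $Ch^{-2}\|\mathbf a\|^2$ on the bounded part of $\mathcal X$ that the trajectories can visit. Hence $\mathrm{TV}(\chi^iF(\mathbf X^i))\le Ch^{-2}\|\mathbf a\|^2$.

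Replacing the time integrals by Riemann sums thus costs at most $C\|\mathbf a\|^2/(Nh^2)$. Since $\chi^i\le1$, the resulting sum is at most $\|S\mathbf a\|_n^2$. Taking $\mathbf a\perp\mathcal N_h$, or $\mathbf a$ with one nonzero block, and $C_0$ large completes the proof. □

The lemma gives existence and uniqueness of the minimizer and of the updates. At most $C_rNh$ observations outside $E_j$ satisfy $|X_{\iota j}-x|\le h$. Therefore the $j$th term $\mu_j$ of $\mu=S\mathbf a$ satisfies $\|\mu_j1_{E_j^c}\|_n\le C_r\|\mathbf a_j\|$. Choose $\mathbf a\perp\mathcal N_h$. The argument for (A.4), together with Lemma A.3, gives $\sum_j\|\mu_j\|_n\le C_r\|\mu\|_n$.

The rest is the standard argument for alternating projections. Let $e_0=S(\hat{\mathbf a}^{[m]}-\hat{\mathbf a})$ have such a decomposition $\sum_j\mu_j$. Let $e_j$ be the error after the $j$th update in the next cycle. Each update is an orthogonal projection, so $e_j\perp\mu_j$ and

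$$D^2:=\|e_0\|_n^2-\|e_{d_0}\|_n^2=\sum_j\|e_j-e_{j-1}\|_n^2 .$$

Thus $\|e_0\|_n^2=\sum_j\langle\mu_j,e_0-e_j\rangle_n\le C_r\sqrt{d_0}\,D\|e_0\|_n$. This gives $\|e_{d_0}\|_n\le\gamma_r\|e_0\|_n$ with $\gamma_r^2=1-(d_0C_r^2)^{-1}$. Lemma A.3 and $\|S\hat{\mathbf a}\|_n\le\|\mathbf Y\|_n$ finish the proof. □

### A.3 Proof of Theorem 3

Let $\mathbf a^*=(\mathbf f,h\mathbf f')$. Taylor's formula gives $\mathbf Y=S\mathbf a^*+\mathbf b+\boldsymbol\varepsilon$ with $\|\mathbf b\|_n\le Ch^2\max_j\|\mathbf f_j''\|_\infty$. Let $\mathbf e$ be the part of $\hat{\mathbf a}-\mathbf a^*$ orthogonal to $\mathcal N_h$. The normal equations give

$$\|S\mathbf e\|_n^2=\langle S\mathbf e,\mathbf b+\boldsymbol\varepsilon\rangle_n\le\|S\mathbf e\|_n\|\mathbf b\|_n+\|\mathbf e\|\,\|S^*\boldsymbol\varepsilon\|.$$

By Lemma A.3, $\|\mathbf e\|\le C(\|\mathbf b\|_n+\|S^*\boldsymbol\varepsilon\|)$. The $j$th block of $S^*\boldsymbol\varepsilon$ is $n^{-1}\sum_\iota\mathbf R_{\iota j}(x)K_h(x,X_{\iota j})\boldsymbol\varepsilon_\iota$. By (B5), its expected squared norm is at most $C\sigma_0^2/(nh)$. Since $\mathrm{dist}(\hat{\mathbf f}-\mathbf f,\mathcal N)\le\|\mathbf e\|$, the theorem follows. □

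## APPENDIX B. CANCELLATION AT HIGH FREQUENCIES

Fix $V$, $T$ and one of the forms (A.3) with $j\ne k$. Recall the operators $A_i$, $\Sigma_r$ and $\Pi_p$ from the proof of Lemma A.2.

**Theorem B.1.** *Under (B1) and (B2) there is a constant $C$ such that, for every $r$, almost surely*

$$\limsup_{p\to\infty}\|\Sigma_r-\Pi_p\Sigma_r\Pi_p\|\le Cr^{5/6}\log(2r).$$

Throughout this appendix $r$ is fixed. The meaning of "small" and "large" may depend on $r$, but the constants $C$ do not.

By symmetry we may assume that $X_k$ has a Gaussian part. Write $x_i=X_j^i$ and $y_i=X_k^i$, and extend functions on $[0,1]$ by zero. Then

$$\langle f,A_ig\rangle=\int_Tw_i[y_i](t)\,f(x_i(t))\,g(y_i(t))\,dt.$$

Here $w_i[y_i]$ is $\chi^iX_\alpha^iX_{\alpha'}^i$ without the factor $1\{y_i\in[0,1]\}$, regarded as a function of the path $y_i$ with the other predictors fixed.

Call a pair of paths *$b$-regular* if both have $C^2$ norm at most $b$, and both have derivative at least $1/b$ in modulus on $T$. From (A.1) we obtain two properties.

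- If $w_i[y]$ is not identically zero on $T$, then $(x_i,y)$ is $2V$-regular, and $w_i[y]$ has supremum and variation at most $C$ on $T$.
- If $\|y-\tilde y\|_{C^2}\le1$, then $\sup|w_i[y]-w_i[\tilde y]|\le C\|y-\tilde y\|_{C^2}$.

For a regular pair, the Cauchy–Schwarz inequality and a change of variables bound the operator norm by $C$ times the supremum of the weight.

### B.1 Independent local shifts

Fix a smooth $\psi:\mathbb R\to[0,1]$ that is supported in $(-2,2)$ and equals one on $[-1,1]$.

**Lemma B.1.** *For small $\ell>0$ we can write $y_i=y_i^\circ+\zeta_i$, $i\le r$, on an enlarged probability space, where*

$$\zeta_i(t)=\ell^\nu\sum_{a\in\mathbb Z:\ \mathrm{dist}(a\ell,T)\le2\ell}\xi_{ia}\,\psi(t/\ell-a),\qquad t\in T.\tag{B.1}$$

*The $\xi_{ia}$ are independent standard normal variables. They are independent of the $\sigma$-field $\mathcal F$ generated by the $y_i^\circ$ and the other predictors. The event $\Xi=\{\max|\xi_{ia}|\le\ell^{-1/2}\}$ fails with probability at most $Cr\ell^{-1}e^{-1/(2\ell)}$. On $\Xi$,*

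$$\|\zeta_i\|_\infty\le\ell^2,\qquad\|\zeta_i\|_{C^2}\le C\ell^{1/2},$$

*and the same bounds hold if some of the $\xi_{ia}$ are replaced by zero.*

*Proof.* The reproducing kernel Hilbert space of the Matérn process on $\mathbb R$ is the Sobolev space $H^\nu(\mathbb R)$. The functions $\ell^\nu\psi(\cdot/\ell-a)$ have squared norms $O(\ell)$ in this space, and their supports have bounded overlap. For small $\ell$, their Gram matrix in the space of $\tau W_k$ is therefore at most the identity. Hence the covariance of the random sum (B.1) is dominated by that of $\tau W_k$, and the sum can be split off as an independent Gaussian term.

When $W_k^i(t)=W_k(i+t)$, apply this to all the bumps near $i+T$, $i\le r$, at once. Bumps belonging to other indices vanish on $i+T$. The bounds follow from $\nu\ge3$ and the Gaussian tail. □

### B.2 Absence of short cycles in pairs

A *graph* will mean a bipartite multigraph with left and right vertices, in which each edge $e$ has a color $i(e)\in\{1,\dots,r\}$. It is *properly colored* if distinct edges with a common vertex have different colors. A *bicycle* is a connected graph with more edges than vertices.

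An *$\eta$-realization* of a graph assigns a position $z_v\in[0,1]$ to each vertex and a time $t_e\in T$ to each edge. For each edge $e$, with left vertex $u$ and right vertex $v$, we require that $(x_{i(e)},y_{i(e)})$ be $3V$-regular and that

$$|x_{i(e)}(t_e)-z_u|\le\eta,\qquad|y_{i(e)}(t_e)-z_v|\le\eta .$$

**Lemma B.2.** *Put $M=8\nu$, $\kappa=\sqrt{\log(1/\eta)}$ and $s=\lfloor\log\kappa/\log M\rfloor$. For small $\eta$, the probability that some properly colored bicycle with at most $s$ edges has an $\eta$-realization is at most $e^{-\kappa/4}$.*

*Proof. Step 1: separating the times.* Label a step along an edge of color $i$ by the $i$th generator of a free group if it goes from left to right, and by the inverse generator otherwise. Call a connected graph *rich* if the labels of the closed walks at a vertex form a nonabelian group.

In a properly colored graph, nonbacktracking walks have reduced labels, so the fundamental group embeds in the free group. Thus a properly colored bicycle is rich. Every rich graph is a bicycle, since otherwise its fundamental group is cyclic. Identifying two edges of the same color, together with their corresponding endpoints, preserves the labels of walks. It therefore preserves richness.

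Set $\eta_m=\eta^{M^{-m}}$ and $\ell_m=\eta_{m+1}^2$. Then $\eta_m\le e^{-\kappa}$ for $m\le s$. Call an $\eta_m$-realization *separated* if distinct edges of the same color have times at least $10\ell_m$ apart.

If a realization is not separated, identify two offending edges, keeping the time and the endpoint positions of one of them. The positions move by at most $2\eta_m+30V\ell_m$. We obtain a realization of a rich graph with one edge fewer, with tolerance

$$3\eta_m+30V\ell_m\le\eta_{m+1}.$$

Consequently, on the event in the lemma, there is $m<s$ for which some bicycle with at most $s$ edges has a separated $\eta_m$-realization.

*Step 2: the probability of a separated realization.* Fix $m$ and a bicycle. Choose a rooted spanning tree and two further edges $e_1,e_2$. Fix a point $z$ in an $\eta_m$-net of $[0,1]$, and consider realizations whose root lies within $\eta_m$ of $z$. Apply Lemma B.1 with $\ell=\ell_m$, so that $\ell^\nu=\eta_m^{1/4}$, and work on $\Xi$.

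A realization can exist only if the pairs $(x_i,y_i^\circ)$ of the colors used are $4V$-regular. Extend these paths affinely from $T$ to $\mathbb R$, and define $\zeta_i$ on $\mathbb R$ by (B.1). Then $x_i$, and $y_i^\circ$ plus any subsum of $\zeta_i$, are bijections of $\mathbb R$ with slopes between $1/(5V)$ and $5V$ in modulus.

For any such family of maps $\tilde y_i$, put the root at $z$ and consider the equations

$$x_{i(e)}(t_e)=z_u\quad\text{for all edges},\qquad\tilde y_{i(e)}(t_e)=z_v\quad\text{for tree edges}.\tag{B.2}$$

Following the tree shows that they have a unique solution. If these equations and the root condition hold up to errors $\delta$, then all positions and times are within $\Lambda\delta$ of that solution, where $\Lambda=C^s\le\kappa^C$. For small $\eta$ we have $\Lambda\ell\le1/2$ and $\eta_m\le\ell^2$.

Let $(t^\circ,z^\circ)$ solve (B.2) for the maps $y_i^\circ$. It is $\mathcal F$-measurable. A separated realization satisfies these equations up to $2\ell^2$, so its times are within $\ell$ of the $t_e^\circ$. We may thus restrict to the $\mathcal F$-measurable event that the $t_e^\circ$ are within $\ell$ of $T$, and that those of the same color are at least $8\ell$ apart.

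For $b=1,2$, let $a_b$ be an integer nearest to $t_{e_b}^\circ/\ell$, and put $\xi^{(b)}=\xi_{i(e_b),a_b}$. These are two distinct variables. Let $y_i^*$ be $y_i$ with these two variables replaced by zero, and let $(t^*,z^*)$ solve (B.2) for the maps $y_i^*$. This solution does not depend on $\xi^{(1)}$ or $\xi^{(2)}$, and $|t_e^*-t_e^\circ|\le\ell/2$.

The bump multiplying $\xi^{(b)}$ therefore equals one at $t_{e_b}^*$. It vanishes at $t_e^*$ for every other edge of that color. It follows that $(t^*,z^*)$ also solves (B.2) for the true maps $y_i$, so it is within $\Lambda\eta_m$ of the realization. If $v_b$ is the right vertex of $e_b$, we conclude that

$$\big|\ell^\nu\xi^{(b)}+y^*_{i(e_b)}(t^*_{e_b})-z^*_{v_b}\big|\le C\Lambda\eta_m,\qquad b=1,2.$$

Given $\mathcal F$ and the other $\xi$'s, this has probability at most $(C\Lambda\eta_m/\ell^\nu)^2=C^2\Lambda^2\eta_m^{3/2}$.

Summing over the net gives $C\Lambda^2\eta_m^{1/2}\le C\Lambda^2e^{-\kappa/2}$. There are at most $s^2(s^2r)^s=e^{o(\kappa)}$ choices of $m$ and the colored graph. The events $\Xi^c$ contribute at most $se^{-\kappa}$ in total. This proves the lemma. □

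### B.3 Counting closed walks

**Lemma B.3.** *Let $G$ be properly colored. Suppose that each nonempty subgraph with at most $p+1$ vertices has a vertex of degree at most $D$. Then the number of closed walks of length $2p$ from a given vertex that use no edge exactly once is at most $C_D^p\,r^{5p/3+1}$.*

*Proof.* All degrees in $G$ are at most $r$. Such a walk uses at most $p$ distinct edges, so it visits $v\le p+1$ vertices. Call a step *fresh* if it enters a vertex for the first time. The fresh steps form a rooted tree, with children ordered by time of discovery. Its shape and colors determine it, so there are at most $4^vr^{v-1}$ possible trees.

Fix the tree, and let $G'$ be the subgraph induced on its vertices. Removing vertices of degree at most $D$ one at a time, we can orient $G'$ with all out-degrees at most $D$. In particular, $G'$ has at most $Dv$ edges.

Suppose first that $v\le2p/3$. The oriented adjacency matrix has row sums at most $D$ and column sums at most $r$. So the adjacency matrix of $G'$ has norm at most $2\sqrt{Dr}$, and there are at most $(4Dr)^p$ closed walks from the root. Including the choice of tree gives at most $C_D^pr^{5p/3}$ walks.

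Suppose next that $v>2p/3$. Consider a nonroot vertex with $b$ children. Each of its $b+1$ tree edges is used at least twice. Since the walk is closed, it leaves this vertex at least $b+1$ times. Exactly $b$ of these departures are fresh, so at least one is not.

More than half of the vertices have degree at most $4D$ in $G'$. Hence we can mark $m=\lceil p/3\rceil-1$ nonfresh steps that leave such vertices. There are at most $3^{2p}$ ways to specify which steps are fresh and which are marked. A fresh step is determined by the ordered tree. A marked step has at most $4D$ choices, and any other step has at most $r$. The number of walks is therefore at most

$$4^vr^{v-1}\cdot3^{2p}(4D)^m\,r^{2p-(v-1)-m}\le C_D^p\,r^{5p/3+1}.$$

Summing over $v$ completes the proof. □

### B.4 Proof of Theorem B.1

Let $\Delta_0=\Pi_0$ and $\Delta_p=\Pi_p-\Pi_{p-1}$.

*Step 1: distant frequency bands.* We claim that

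$$\|\Delta_pA_i\Delta_q\|\le C2^{-|p-q|/2}.\tag{B.3}$$

The case $p=q$ is immediate, and by symmetry it suffices to treat $p>q$. If $A_i\ne0$, then $A_ig=\rho\cdot(g\circ\phi)$. Here $\phi=y_i\circ x_i^{-1}$ extends to a bi-Lipschitz map of $\mathbb R$, and $\rho$ has supremum and variation at most $C$.

If $g=\Delta_qg$, then $\|g\|_\infty^2$ and the sum of the squared jumps of $g$ are at most $C2^q\|g\|^2$. Each dyadic interval $J$ of length $2^{1-p}$ contains at most $C$ jumps of $g\circ\phi$. Therefore

$$\|\Delta_pA_ig\|^2\le2^{1-p}\sum_J\{\mathrm{osc}_J(A_ig)\}^2\le C2^{q-p}\|g\|^2,$$

where $\mathrm{osc}_J$ is the essential oscillation on $J$. This proves (B.3).

In the next three steps we show that, for each fixed integer $k_0$, almost surely

$$\limsup_{p\to\infty}\ \max_{|q-p|\le k_0}\|\Delta_p\Sigma_r\Delta_q\|\le Cr^{5/6},\tag{B.4}$$

with $C$ independent of $k_0$.

*Step 2: independent centered blocks.* Let $p$ be large. Apply Lemma B.1 with $\ell=2^{-\lfloor p/(2\nu)\rfloor}$, so that $\ell^\nu\ge2^{-p/2}$. Cut $T$ into the pieces

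$$T_a=T\cap[(a-1/2)\ell,(a+1/2)\ell).$$

Group the indices $a$ by their residue modulo $8V+2$. It suffices to bound the contribution of one residue class. Absorb the bumps of the other classes into $y_i^\circ$ and $\mathcal F$. On the retained pieces we then have $y_i=y_i^\circ+\ell^\nu\xi_{ia}$.

For each retained nonempty piece, and each $i$ such that $w_i[y_i^\circ]$ is not identically zero on $T$, define $A_{ia}$ by

$$\langle f,A_{ia}g\rangle=1\{|\xi_{ia}|\le\ell^{-1/2}\}\int_{T_a}w_i[y_i^\circ]\,f(x_i)\,g(y_i^\circ+\ell^\nu\xi_{ia})\,dt .$$

These operators have norm at most $C$ and are independent given $\mathcal F$. On $\Xi$, the weights $w_i[y_i]$ and $w_i[y_i^\circ]$ differ by at most $C\ell^{1/2}$. If either is nonzero somewhere on $T$, then $(x_i,y_i)$ is $3V$-regular. So, on $\Xi$, the sum of the $A_{ia}$ differs from the contribution of the residue class by at most $Cr\ell^{1/2}=o(1)$ in norm.

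Taking the conditional expectation replaces $g$ by $g*\varphi$. Here $\varphi$ is the density of $\ell^\nu\xi_{ia}$ restricted to $|\xi_{ia}|\le\ell^{-1/2}$, and its total variation is at most $\ell^{-\nu}$. If $g=\Delta_qg$, its primitive vanishes outside $[0,1]$ and has $L^2$ norm at most $2^{-q}\|g\|$. Integration by parts gives $\|g*\varphi\|\le2^{-q}\ell^{-\nu}\|g\|$. Hence

$$\Big\|\sum_{i,a}\mathrm E(A_{ia}\mid\mathcal F)\Delta_q\Big\|\le Cr2^{p/2-q}=o(1).$$

We may therefore replace $A_{ia}$ by $\bar A_{ia}=A_{ia}-\mathrm E(A_{ia}\mid\mathcal F)$.

Partition $[0,1]$ into dyadic cells of length $\ell$. Multiplication by the indicator of a cell commutes with $\Delta_p$ and $\Delta_q$. The operator $\bar A_{ia}$ involves $f$ only on $x_i(T_a)$, and $g$ only on $y_i^\circ(T_a)+[-\ell,\ell]$. Each of these sets meets at most $2V+4$ cells. Number the cells that each set meets, and split $\bar A_{ia}$ according to the pair of numbers. At the cost of a constant factor, it suffices to bound a sum $\sum_eB_e$ with at most one block

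$$B_e=\Delta_p1_{J_e}\bar A_{ia}1_{J_e'}\Delta_q$$

for each $e=(i,a)$. The cells $J_e$ and $J_e'$ are $\mathcal F$-measurable.

*Step 3: the graph of the blocks.* Let $G$ have a left and a right copy of each cell, and an edge $e$ of color $i$ from $J_e$ to $J_e'$. Distinct retained pieces are at least $(8V+1)\ell$ apart. Their images under $x_i$, and under $y_i^\circ$, are thus more than $4\ell$ apart. So $G$ is properly colored.

On $\Xi$, the cell midpoints and arbitrary times $t_e\in T_a$ give a $C\ell$-realization of $G$. Apply Lemma B.2 with $\eta=C\ell$. Except with probability $e^{-c\sqrt p}$, the graph $G$ contains no bicycle with at most $s$ edges, where

$$s\ge\frac{\log p}{2\log M}-C.$$

This property of $G$ is $\mathcal F$-measurable. We show that it implies the hypothesis of Lemma B.3 with $D=M^{16}+1$.

Suppose that a subgraph with at most $p+1$ vertices has all degrees above $D$. Grow a breadth-first tree in it to depth $b=\lfloor(s-2)/4\rfloor$. Two nontree edges among the vertices reached would, with their paths to the root, form a bicycle with at most $4b+2\le s$ edges. So there is at most one such edge. Every vertex of depth less than $b$ then has at least $D-1$ children. This gives

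$$p+1\ge M^{16b}\ge cp^2,$$

which is false for large $p$.

*Step 4: the trace bound.* Let $\mathbf B$ be the symmetric operator on $\mathrm{range}(\Delta_p)\oplus\mathrm{range}(\Delta_q)$ with off-diagonal block $\sum_eB_e$. Its dimension is at most $2^p+2^q$. Expand $\mathrm{tr}\,\mathbf B^{2p}$ over closed walks in $G$.

Given $\mathcal F$, the $B_e$ are independent, centered and bounded in norm by $C$. A walk that uses some edge exactly once therefore contributes zero to the conditional expectation. Any other walk contributes at most $C^{2p}$ times the dimension of the space at its starting vertex. On the event of Step 3, Lemma B.3 gives

$$\mathrm E(\mathrm{tr}\,\mathbf B^{2p}\mid\mathcal F)\le(2^p+2^q)\,C^p\,r^{5p/3+1}\le C_1^{2p}\,r^{5p/3}$$

for large $p$, where $C_1$ depends on neither $r$ nor $k_0$. By Markov's inequality, $\|\mathbf B\|>2C_1r^{5/6}$ has conditional probability at most $4^{-p}$.

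All the exceptional probabilities in Steps 2–4 are summable in $p$. The Borel–Cantelli lemma proves (B.4).

*Step 5: summing the bands.* We have

$$\Sigma_r-\Pi_{p_0}\Sigma_r\Pi_{p_0}=\sum_{\max(p,q)>p_0}\Delta_p\Sigma_r\Delta_q .$$

The terms with a fixed value of $q-p$ have mutually orthogonal domains and mutually orthogonal ranges. The norm of their sum is thus the supremum of their norms. Use (B.4) when $|q-p|\le k_0$, and (B.3) otherwise. The limit superior of the norm, as $p_0\to\infty$, is at most

$$C(k_0r^{5/6}+r2^{-k_0/2}).$$

Taking $k_0=\lceil\log_2(2r)\rceil$ proves the theorem. □
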